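\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}

\title{\bf A Sharp Local-to-Global Threshold for\\ Approximate Population Monotonicity in Matching Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The factor of a matching game is the least $\alpha\ge1$ such that some population monotonic scheme pays every coalition between its profit and $\alpha$ times its profit.
By the work of Xiao and Fang, the factor is $1$ as soon as it is $1$ in all subgames with at most four players.
We determine how far this local criterion extends.
Let $k\ge4$ and $\rho_k=2-1/\lfloor k/2\rfloor$, and consider the games whose subgames with at most $k$ players all have factor at most $\rho$.
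For $\rho\ge\rho_k$, their factors are unbounded, even on unweighted bipartite graphs.
For $1\le\rho<\rho_k$, the supremum of their factors over all weighted graphs is $1+\Theta\big((\rho-1)/(\rho_k-\rho)\big)$, with constants independent of $k$ and $\rho$.
For $k=4,5$, it is asymptotic to $1/(6-4\rho)$ as $\rho$ increases to $3/2$.
We also show that, for every fixed rational $\rho>1$, deciding whether the factor is at most $\rho$ is coNP-complete on general graphs with weights in binary.

\medskip
\noindent\textbf{JEL Classification:} C71, C78.
\end{abstract}

\section{Introduction}

Matching games describe markets in which profit is made in pairs and can be transferred freely.
An edge of a weighted graph records what two agents can earn together, and a group of agents earns what its best pairing earns.
The game is an \emph{assignment game} if the graph is bipartite, and it is \emph{simple} if all weights equal $1$.

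Stable ways of dividing the profit are well understood for these games.
Shapley and Shubik \cite{SS71} prove that every assignment game has a core allocation.
Deng et al.\ \cite{DIN99} determine when a general matching game has one.
Vazirani \cite{Vaz21} shows that the $2/3$-approximate core is never empty.
Benedek et al.\ \cite{BBJPY} survey the area.

Population monotonic allocation schemes (PMASes), introduced by Sprumont \cite{Spr90}, ask for more.
They divide the profit of every coalition so that no player loses when others arrive.
Sprumont observes that a market with two buyers and two sellers can already fail to have such a scheme.
Xiao and Fang \cite{XF21} prove that a matching game has a PMAS exactly when each component of its graph is a double-star whose centers form a dominant pair, and they deduce a polynomial time test.
Solymosi \cite{Sol22} independently obtains the characterization for assignment games.
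Since these conditions are very restrictive, it is natural to let the payments exceed the profit by a bounded factor.
Immorlica et al.\ \cite{IMM08} show that no constant factor works for all matching games.

These results leave open how to recognize the games with a small factor.
The proof of Xiao and Fang suggests a way.
All their forbidden structures are derived from inequalities on at most four players, so a matching game has a PMAS whenever its subgames with at most four players do.
One may hope that good approximate schemes for small subgames likewise guarantee a good approximate scheme for the whole game.

In this paper, we find the exact point at which this fails.
For every $k\ge4$, a bound $\rho$ on the factors of all subgames with at most $k$ players implies a bound on the factor of the game, independent of its size, if and only if
\[
\rho<\rho_k:=2-\frac{1}{\lfloor k/2\rfloor}.
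\]
Thus the four-player criterion extends to all $\rho<3/2$, six players reach all $\rho<5/3$, and no fixed number of players reaches $\rho=2$.
Below the threshold, we determine the worst possible excess of the factor over $1$ up to absolute constants, and for $k=4,5$ we find the exact leading term at the threshold.
We also show that two features of the exact characterization are lost for $\rho>1$.
The games with factor at most $\rho$ are not characterized by forbidden subgames of bounded size, and recognizing them is coNP-complete for each fixed rational $\rho>1$.

Section \ref{sec:pre} fixes the notation and reduces allocation schemes to divisions of edge weights.
Section \ref{sec:main} contains the constructions, the matching upper bounds and the main theorems.
Section \ref{sec:dis} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

Let $G=(V,E;w)$ be a finite simple graph with positive edge weights, and put $w_{uv}=0$ for non-adjacent $u,v$.
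In the \emph{matching game} on $G$, the profit $\gamma(S)$ of a coalition $S\subseteq V$ is the maximum weight of a matching in $G[S]$.
Its \emph{subgames} are the matching games on the induced subgraphs of $G$.

For $\alpha\ge1$, an \emph{$\alpha$-PMAS} is a family of payoffs $(x_{S,v})_{v\in S\subseteq V}$ with the following properties.
\begin{itemize}
\item[--] \emph{Approximate efficiency}: $\gamma(S)\le\sum_{v\in S}x_{S,v}\le\alpha\gamma(S)$ for all $S$.
\item[--] \emph{Monotonicity}: $x_{S,v}\le x_{T,v}$ whenever $v\in S\subseteq T$.
\end{itemize}
A $1$-PMAS is a PMAS.
Dividing all payoffs by $\alpha$ gives the equivalent convention in which at least a $1/\alpha$ fraction of the profit is distributed.
The \emph{factor} $\alpha(G)$ is the least $\alpha$ for which an $\alpha$-PMAS exists.
We study the quantities
\[
\alpha_k(G)=\max_{U\subseteq V,\ |U|\le k}\alpha(G[U])
\qquad\text{and}\qquad
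F_k(\rho)=\sup\{\alpha(G):\alpha_k(G)\le\rho\}.
\]
Clearly $\alpha_k(G)\le\alpha(G)$ and $F_{k+1}(\rho)\le F_k(\rho)$.
The local criterion contained in \cite{XF21} says that $F_4(1)=1$.

A \emph{split} $p$ assigns a number $p(v,u)\ge0$ to each ordered pair of distinct vertices so that $p(v,u)+p(u,v)=w_{uv}$.
We read $p(v,u)$ as the share of $v$ in the pair $uv$.
A split generates the payoffs and totals
\[
x_{S,v}=\max_{u\in S\setminus\{v\}}p(v,u),\qquad X(S)=\sum_{v\in S}x_{S,v},
\]
where an empty maximum is $0$.
We call $p$ an \emph{$\alpha$-split} if $X(S)\le\alpha\gamma(S)$ for all $S$.
The next lemma is an approximate form of the fact that a PMAS is determined by its essential coalitions \cite[Proposition 3]{Sol22}.

\begin{lemma}\label{lem:split}
The matching game on $G$ has an $\alpha$-PMAS if and only if $G$ has an $\alpha$-split.
\end{lemma}
\begin{proof}
The payoffs generated by a split are monotone.
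The ends of any edge of $G[S]$ together receive at least its weight, so $X(S)\ge\gamma(S)$.
Hence an $\alpha$-split generates an $\alpha$-PMAS.

Conversely, let $(y_{S,v})$ be an $\alpha$-PMAS.
Singletons receive $0$, so all payoffs are nonnegative.
Since $y_{\{u,v\},u}+y_{\{u,v\},v}\ge w_{uv}$, there is a split with $p(v,u)\le y_{\{u,v\},v}$ for all $u\neq v$.
By monotonicity its payoffs satisfy $x_{S,v}\le y_{S,v}$, so it is an $\alpha$-split.
\end{proof}

It follows that $\alpha(G)$ is finite and attained, and that it equals the largest factor of a component of $G$.

When a split and a coalition $S$ are fixed, we write $x_v$ for $x_{S,v}$.
For each $v\in S$ with $x_v>0$ we choose one $u\in S$ with $x_v=p(v,u)$.
We then say that $v$ \emph{picks} the edge $uv$ and is a \emph{follower} of $u$.

A \emph{greedy matching} $M$ of $G[S]$ is built by repeatedly taking a heaviest edge disjoint from those already taken.
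Let $\mu_v$ be the weight of the edge of $M$ at $v$, with $\mu_v=0$ if there is none.
Then
\begin{equation}\label{eq:greedy}
w_{uv}\le\max\{\mu_u,\mu_v\}\quad\text{for distinct }u,v\in S,
\qquad\text{and}\qquad
\sum_{v\in S}\mu_v=2w(M)\le2\gamma(S).
\end{equation}

\section{Characterizing the local-to-global threshold}\label{sec:main}

Subsection \ref{sub:fund} estimates the factors of a few basic graphs.
Subsection \ref{sub:ext} constructs games that are locally good and globally bad.
Subsection \ref{sub:forb} identifies configurations that a small local factor forbids and turns their absence into schemes.
Subsection \ref{sub:char} combines these results.

\subsection{Fundamental structures}\label{sub:fund}

All our lower bounds on factors come from adding up copies of one inequality.
Summation over overlapping coalitions is the method of \cite[Lemmas 1 and 2]{XF21}, and it goes back to the dual descriptions of PMASes in \cite{Spr90,NR02}.

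\begin{lemma}[Star-property]\label{lem:star}
Let $p$ be an $\alpha$-split, let $u\ne z$, and let $L\subseteq V\setminus\{u,z\}$. Then
\[
w_{uz}+\sum_{v\in L}p(v,u)\le\alpha\,\gamma(\{u,z\}\cup L).
\]
\end{lemma}
\begin{proof}
In the coalition $\{u,z\}\cup L$, the players $u$ and $z$ together receive at least $w_{uz}$, and each $v\in L$ receives at least $p(v,u)$.
\end{proof}

\begin{lemma}[Forest-property]\label{lem:forest}
If $k\ge2$ and $T$ is a forest with unit weights and at most $k$ vertices, then $\alpha(T)\le\rho_k$.
\end{lemma}
\begin{proof}
We may assume that $T$ is a tree with at least one edge.
Let $C$ be a minimum vertex cover.
By K\"onig's theorem, $|C|$ is the size of a maximum matching, so $|C|\le\lfloor k/2\rfloor$.
For an edge $uv$, let $p(v,u)$ be the fraction of $C$ that lies in the component of $T-uv$ containing $v$.
This defines a split.

Let $uz$ be an edge.
The branches of $T$ at $u$ through the neighbors $v\neq z$ are disjoint.
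They avoid $u$ and $z$, at least one of which lies in $C$.
Writing $N(u)$ for the set of neighbors of $u$, we get
\begin{equation}\label{eq:branch}
p(u,z)+\sum_{v\in N(u)}p(v,u)=1+\sum_{v\in N(u)\setminus\{z\}}p(v,u)\le2-\frac1{|C|}\le\rho_k.
\end{equation}
For a coalition $S$, K\"onig's theorem gives a vertex cover $C_S$ of $T[S]$ of size $\gamma(S)$.
Every player with a positive payoff lies in $C_S$ or follows a member of $C_S$.
By \eqref{eq:branch}, a player and its followers together receive at most $\rho_k$.
Hence $X(S)\le\rho_k\gamma(S)$.
\end{proof}

\begin{lemma}[Small-forest-property]\label{lem:small}
Let $0<q<1$, and let $T$ be a weighted forest with at most five vertices.
Suppose that, of any two edges with a common end, one weighs at most $q$ times the other.
Then $\alpha(T)\le1+q/2$.
\end{lemma}
\begin{proof}
We may assume that $T$ is a tree with at least three vertices.
Give each pendant edge entirely to its non-leaf end, and divide every other edge equally.
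Fix a coalition $S$, and let $Q$ be a component of the graph formed by the picked edges.
These components are vertex-disjoint, so it suffices to show that the players of $Q$ receive at most $(1+q/2)\gamma(V(Q))$ in total.
Note that leaves of $T$ pick nothing, and that $T$ has at most three non-leaves.
So $Q$ has at most three edges.

If $Q$ has one edge, its players receive at most the weight of that edge.

Suppose that $Q$ has two edges, of weights $a\ge b$.
If $Q$ contains no leaf of $T$, both edges are divided equally.
Otherwise $Q$ contains exactly one leaf, each edge is picked once, and one of the two edges is divided equally.
In both cases the total is at most $a+b/2\le(1+q/2)a$.

If $Q$ has three edges, then $T$ is a path on five vertices and $Q$ is a subpath starting at a leaf.
Let its weights be $a,b,c$, in order from that leaf.
Each edge is picked once, so the total is
\[
a+\frac b2+\frac c2=\frac{a+c}{2}+\frac{a+b}{2}\le\Big(\frac12+\frac{1+q}{2}\Big)\gamma(V(Q)).\qedhere
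\]
\end{proof}

The next family realizes any prescribed factor.
Fix a real $\rho>1$ and put $a=\lfloor\rho\rfloor$.
For a positive integer $K$, put
\[
\tau=\frac{\rho-1}{K},\qquad b=\rho-a(1-\tau)=(\rho-a)+a\tau.
\]
We take $K$ large enough, in terms of $\rho$ only, that $b\le1$.
Then $0<\tau\le b\le1$.
The \emph{hub graph} $D_t$ has $a$ \emph{hubs} and $t$ \emph{clients}, and every hub is joined to every client by an edge of weight $1$.
In addition, each hub has its own pendant edge of weight $1$, and each client has its own pendant edge of weight $b$.
The \emph{standard split} gives each pendant edge to its hub or client.
It divides each remaining edge into $1-\tau$ for the hub and $\tau$ for the client.

\begin{lemma}[Hub-property]\label{lem:hub}
Under the standard split of $D_t$, every coalition $S$ with at most $K$ clients satisfies $X(S)\le\rho\gamma(S)$.
Moreover, $\alpha(D_K)=\rho<\alpha(D_{K+1})$.
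\end{lemma}
\begin{proof}
Let $g$ be the total weight of the pendant edges of $D_t$ with both ends in $S$.
If $S$ has no hub or no client, then $X(S)=g=\gamma(S)$.
Otherwise, let $i$ and $j$ be the numbers of hubs and clients in $S$ whose pendant neighbors are not in $S$.
Then $X(S)\le g+(1-\tau)i+\tau j$, where $(1-\tau)i\le\rho-b$ and $\tau j\le\rho-1$.
\begin{itemize}
\item[--] If $i=0$, then $\gamma(S)\ge g\ge1$ and $X(S)\le g+\rho-1\le\rho g$.
\item[--] If $i>0$ and $j=0$, then $g\ge b$ and $\gamma(S)\ge(g-b)+1$, while $X(S)\le(g-b)+\rho$.
\item[--] If $i,j>0$, then $\gamma(S)\ge g+\min\{i,j\}$. The sum $(1-\tau)i+\tau j$ is at most $i+\rho-1\le\rho i$, and also at most $\rho-b+bj\le\rho j$.
\end{itemize}
In each case $X(S)\le\rho\gamma(S)$.
In particular, $\alpha(D_K)\le\rho$.

Now take any $\alpha$-split of $D_t$.
Apply Lemma \ref{lem:star} at every hub and every client, with $z$ its pendant neighbor and $L$ the set of its other neighbors.
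Each of these coalitions has profit $1$.
Adding the inequalities gives $a+tb+at\le\alpha(a+t)$, that is,
\[
\alpha\ge\rho+\frac{a\tau(t-K)}{a+t}.
\]
Taking $t=K$ and $t=K+1$ finishes the proof.
\end{proof}

\subsection{Extremal structures}\label{sub:ext}

We combine two known ideas.
Large girth separates local from global behavior, as in Erd\H{o}s's work on the chromatic number \cite{Erd59}.
Averaging over a random star forces a large factor, as in the lower bounds of Immorlica et al.\ \cite{IMM08}.

Erd\H{o}s and Sachs \cite{ES63} prove that finite $d$-regular graphs of arbitrarily large girth exist for every $d\ge3$.
Passing to the bipartite double cover does not decrease the girth.
So, for given $k\ge4$ and $d\ge3$, there is a $d$-regular bipartite graph $B$ in which any set of at most $k$ vertices induces a forest.
By K\"onig's edge coloring theorem, $E(B)$ is a disjoint union of perfect matchings $M_1,\dots,M_d$.

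\begin{lemma}\label{lem:avg}
Let $0<q\le1$, and let $G$ be a weighted graph on $V(B)$ in which the edges of $M_j$ have weight $q^{j-1}$.
If every closed neighborhood of $B$ has profit at most $g$ in $G$, then
\[
g\,\alpha(G)\ge1+\tfrac12(q+q^2+\dots+q^{d-1}).
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:star} at each vertex $u$, with $z$ its partner in $M_1$ and $L$ the set of its other neighbors in $B$.
Both shares of each edge of $M_2\cup\dots\cup M_d$ occur exactly once in these inequalities, and $|M_j|=|V(B)|/2$.
Averaging over $u$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:inf}
For every $k\ge4$, there are simple assignment games with $\alpha_k(G)\le\rho_k$ and $\alpha(G)$ arbitrarily large.
\end{lemma}
\begin{proof}
Give $B$ unit weights.
Lemma \ref{lem:forest} yields $\alpha_k(B)\le\rho_k$.
Lemma \ref{lem:avg} with $q=g=1$ yields $\alpha(B)\ge(d+1)/2$.
\end{proof}

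To get below the threshold, we perturb this example in two ways.
For $k\le5$ we spread out the weights, and for $k\ge6$ we add light edges.

\begin{lemma}\label{lem:low5}
If $1\le\rho<3/2$, then $F_5(\rho)\ge(2-\rho)/(3-2\rho)$, even if the supremum is restricted to assignment games.
\end{lemma}
\begin{proof}
The case $\rho=1$ is trivial.
Otherwise, take $B$ for $k=5$, put $q=2(\rho-1)$, and give the edges of $M_j$ weight $q^{j-1}$.
Lemma \ref{lem:small} yields $\alpha_5(B)\le\rho$.
Lemma \ref{lem:avg} applies with $g=1$, and letting $d\to\infty$ gives
\[
F_5(\rho)\ge1+\frac{q}{2(1-q)}=\frac{2-\rho}{3-2\rho}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:low6}
If $k\ge6$ and $3/2\le\rho<\rho_k$, then $F_k(\rho)\ge(\rho_k-3/2)/(\rho_k-\rho)$.
\end{lemma}
\begin{proof}
Put $\lambda=(\rho_k-\rho)/(\rho_k-3/2)\in(0,1]$, so that $\rho=(1-\lambda)\rho_k+3\lambda/2$.
Let $G$ be the complete graph on $V(B)$, with weight $1$ on $E(B)$ and weight $\lambda$ elsewhere.
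For a coalition $S$, let $\nu$ be the size of a maximum matching of $B[S]$, and let $s=\lfloor|S|/2\rfloor\ge\nu$.
Every matching of $B[S]$ extends to a matching of $G[S]$ with $s$ edges, so
\[
\gamma(S)=(1-\lambda)\nu+\lambda s.
\]

Let $|U|\le k$.
By Lemma \ref{lem:forest}, the forest $B[U]$ with unit weights has a $\rho_k$-split $p$.
Then $(1-\lambda)p+\lambda/2$ is a split of $G[U]$.
For $S\subseteq U$ with $|S|\ge2$ we have $|S|\le3s$, so this split satisfies $X(S)\le(1-\lambda)\rho_k\nu+3\lambda s/2$.
Therefore
\[
\rho\gamma(S)-X(S)\ge\lambda(1-\lambda)(\rho_k-3/2)(s-\nu)\ge0,
\]
which proves $\alpha_k(G)\le\rho$.

Lemma \ref{lem:avg} applies with $q=1$ and $g=1+\lambda(d+1)/2$.
It gives $\alpha(G)\ge(d+1)/(2+\lambda(d+1))$, and this tends to $1/\lambda$ as $d\to\infty$.
\end{proof}

\subsection{Forbidden structures}\label{sub:forb}

We now show that the examples above cannot be substantially improved.
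The graphs in this subsection are arbitrary, so the paths and stars that we use may have chords of any weight.
We begin with four players.

\begin{lemma}\label{lem:four}
Let $0\le\eps<1/2$ and $\eta=\eps/(1-2\eps)$, and suppose that $\alpha_4(G)\le1+\eps$.
Then $G$ has a split $p$ such that the following hold for all distinct vertices $u,v,z$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $uv$ is a heaviest pair in $\{u,v,z\}$, then $w_{uz}\le p(u,v)+2\eps\,p(v,u)$.
\item If $uz$ is a heaviest pair in $\{u,v,z\}$, then $p(v,u)\le\eta\,(w_{uz}-w_{uv})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $|V|\ge3$.
For distinct $u,v$, define
\[
c(v,u)=\min_{z\notin\{u,v\}}\big((1+\eps)\gamma(\{u,v,z\})-w_{uz}\big).
\]
The profit of a triple is the weight of its heaviest pair, so $c(v,u)\ge\eps w_{uv}$.
Let $z$ and $z'$, possibly equal, attain the minima for $c(v,u)$ and $c(u,v)$.
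Take a $(1+\eps)$-split of $G[\{u,v,z,z'\}]$.
By Lemma \ref{lem:star}, it gives $v$ at most $c(v,u)$ and $u$ at most $c(u,v)$ in the pair $uv$.
Hence $c(v,u)+c(u,v)\ge w_{uv}$.

The two numbers $(c(v,u)-\eps w_{uv})/(1-2\eps)$ and $(c(u,v)-\eps w_{uv})/(1-2\eps)$ are therefore nonnegative, and their sum is at least $w_{uv}$.
So $G$ has a split $p$ with
\[
(1-2\eps)\,p(v,u)\le(1+\eps)\gamma(\{u,v,z\})-w_{uz}-\eps w_{uv}
\]
for all distinct $u,v,z$.
Substituting $\gamma(\{u,v,z\})=w_{uv}=p(u,v)+p(v,u)$ gives (i).
Substituting $\gamma(\{u,v,z\})=w_{uz}$ gives (ii).
\end{proof}

\begin{lemma}\label{lem:up4}
Let $1\le\rho<3/2$ and $A=(2-\rho)/(3-2\rho)$.
If $\alpha_4(G)\le\rho$, then
\[
\alpha(G)\le\min\big\{4A-3,\ (\sqrt A+\sqrt2)^2\big\}.
\]
\end{lemma}
\begin{proof}
Take the split of Lemma \ref{lem:four} with $\eps=\rho-1$, and note that $A=1+\eta$.
Fix a coalition $S$ and a greedy matching $M$ of $G[S]$.
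If $v$ is matched, write $v^*$ for its partner and put $t_v=p(v,v^*)+2\eps\,p(v^*,v)$.
If $v$ is unmatched, put $t_v=0$.
Then $t_v\le\mu_v$ and $\sum_{v\in S}t_v=(1+2\eps)w(M)$.
For distinct $v,z\in S$, we have
\begin{equation}\label{eq:t}
vz\notin M\ \text{ and }\ \mu_v\ge\mu_z\quad\Longrightarrow\quad w_{vz}\le t_v.
\end{equation}
Indeed, if $v$ is unmatched, then $w_{vz}=0$ by \eqref{eq:greedy}.
Otherwise $vv^*$ is a heaviest pair in $\{v,v^*,z\}$ by \eqref{eq:greedy}, and Lemma \ref{lem:four}(i) applies.

Call $v$ \emph{high} if $x_v>t_v$.
Let $v$ be a high follower of $u$.
Then $w_{uv}\ge p(v,u)>t_v$, so $uv\notin M$ by the definition of $t_v$, and $\mu_u>\mu_v$ by \eqref{eq:t}.
Thus $u$ is matched, and $uu^*$ is a heaviest pair in $\{u,u^*,v\}$.
Lemma \ref{lem:four}(ii) gives
\begin{equation}\label{eq:first}
x_v\le\eta\,(\mu_u-w_{uv}).
\end{equation}

Next let $v,z$ be distinct high followers of $u$ with $w_{uv}\le w_{uz}$.
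We claim that $w_{vz}\le w_{uz}$.
If $vz\notin M$, then \eqref{eq:t} gives $w_{vz}\le\max\{t_v,t_z\}<w_{uz}$.
If $vz\in M$ and $w_{vz}>w_{uz}$, then $vz$ is a heaviest pair in $\{u,v,z\}$, and Lemma \ref{lem:four}(i) gives $w_{uv}\le t_v$, a contradiction.
This proves the claim, and Lemma \ref{lem:four}(ii) yields
\begin{equation}\label{eq:next}
x_v\le\eta\,(w_{uz}-w_{uv}).
\end{equation}

List the high followers of $u$ by nonincreasing weight of their edges to $u$.
Use \eqref{eq:first} for the first one and \eqref{eq:next} for each consecutive pair.
The sum telescopes, so together they receive at most $\eta\mu_u$.
Hence
\[
X(S)\le\sum_{v\in S}t_v+\eta\sum_{u\in S}\mu_u\le(1+2\eps+2\eta)\gamma(S)\le(4A-3)\gamma(S).
\]

For the second bound, fix $\ell>1$ and call $v$ \emph{very high} if $x_v>\ell\mu_v$.
Very high players are high, and the other players receive at most $2\ell\gamma(S)$ in total.
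Let $R$ be the set of players with a very high follower.
For $u\in R$, let $f(u)$ be such a follower whose edge to $u$ is heaviest, and put $h_u=w_{uf(u)}$.
Since $\mu_u>\mu_{f(u)}$, we have $h_u\le\mu_u$.
The player $f(u)$ receives at most $h_u$, and by \eqref{eq:next} the other very high followers of $u$ together receive at most $\eta h_u$.
Thus
\[
X(S)\le2\ell\gamma(S)+A\sum_{u\in R}h_u.
\]
The map $f$ is injective, so the edges $uf(u)$ with $u\in R\setminus f(R)$ form a matching.
If $u\in R$ and $u=f(u')$, then $h_u\le\mu_u<x_u/\ell\le h_{u'}/\ell$.
It follows that $\sum_{u\in R}h_u\le\gamma(S)+\ell^{-1}\sum_{u\in R}h_u$, and so
\[
X(S)\le\Big(2\ell+\frac{A\ell}{\ell-1}\Big)\gamma(S).
\]
For $\ell=1+\sqrt{A/2}$, the coefficient equals $(\sqrt A+\sqrt2)^2$.
\end{proof}

For general $k$, the forbidden configuration is a chain of claws with nearly equal weights.
Let $0<\sigma<1$.
A \emph{$\sigma$-claw centered at $u$} is a set of three distinct edges $uv_1,uv_2,uv_3$, each of weight greater than $\sigma\gamma(\{u,v_1,v_2,v_3\})$.

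\begin{lemma}\label{lem:claw}
Let $k\ge4$, $\alpha_k(G)\le\rho<\rho_k$ and $\sigma=\rho/\rho_k$.
Every nonempty set $H\subseteq E$ contains an edge $e$ with an end $u$ such that no $\sigma$-claw inside $H$ centered at $u$ contains $e$.
\end{lemma}
\begin{proof}
Suppose that $H$ is a counterexample, and put $m=\lfloor k/2\rfloor$.
Start with an edge $v_0v_1\in H$.
For $i=1,\dots,m$, choose a $\sigma$-claw inside $H$ that is centered at $v_i$ and contains $v_iv_{i-1}$.
Call its other two edges $v_iv_{i+1}$ and $v_iz_i$, and let $g_i$ be the profit of its four vertices.
Different claws may overlap arbitrarily.

The set $U=\{v_1,\dots,v_m,z_1,\dots,z_m\}$ has at most $k$ elements, so $G[U]$ has a $\rho$-split.
For $i=1,\dots,m$, apply Lemma \ref{lem:star} to this split with $u=v_i$, $z=z_i$ and $L=\{v_j:1\le j\le m,\ |j-i|=1\}$.
The coalition involved has profit at most $g_i$.
Adding the inequalities gives
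\begin{equation}\label{eq:chain}
\sum_{i=1}^m w_{v_iz_i}+\sum_{i=1}^{m-1}w_{v_iv_{i+1}}\le\rho\sum_{i=1}^m g_i.
\end{equation}
Choose $r$ with $g_r$ smallest.
For $1\le i<m$, the edge $v_iv_{i+1}$ lies in the claws with indices $i$ and $i+1$.
Use $w_{v_iv_{i+1}}>\sigma g_i$ when $i<r$, and $w_{v_iv_{i+1}}>\sigma g_{i+1}$ when $i\ge r$.
Since also $w_{v_iz_i}>\sigma g_i$ for all $i$, the left side of \eqref{eq:chain} is greater than
\[
\sigma\Big(2\sum_{i=1}^m g_i-g_r\Big)\ge\sigma\Big(2-\frac1m\Big)\sum_{i=1}^m g_i=\rho\sum_{i=1}^m g_i.
\]
This contradicts \eqref{eq:chain}.
\end{proof}

\begin{lemma}\label{lem:upk}
If $k\ge4$ and $\alpha_k(G)\le\rho<\rho_k$, then $\alpha(G)\le20/(\rho_k-\rho)$.
\end{lemma}
\begin{proof}
Put $\sigma=\rho/\rho_k$ and start with $H=E$.
While $H$ is nonempty, take an edge $e=uv$ and its end $u$ from Lemma \ref{lem:claw}, give the whole weight of $e$ to the other end $v$, and delete $e$ from $H$.
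This defines a split.
In every $\sigma$-claw, the first edge to be deleted is given to the center, because the whole claw is still inside $H$ at that moment.

Fix a coalition $S$ and a greedy matching of $G[S]$.
Let $v_1,\dots,v_r$ be the followers of a player $u$, ordered so that the weights $a_i=w_{uv_i}$ are nonincreasing.
Each edge $uv_i$ was given to $v_i$.
So $x_{v_i}=a_i$, and no three of these edges form a $\sigma$-claw.
A matching on $\{u,v_i,v_{i+1},v_{i+2}\}$ has at most one edge at $u$ and at most one other edge.
By \eqref{eq:greedy}, for $1\le i\le r-2$ we get
\[
a_{i+2}\le\sigma\gamma(\{u,v_i,v_{i+1},v_{i+2}\})\le\sigma a_i+\mu_{v_i}+\mu_{v_{i+1}}+\mu_{v_{i+2}}.
\]
For $i\le\min\{2,r\}$ we use $a_i\le\mu_u+\mu_{v_i}$.
Each $\mu_{v_i}$ occurs at most three times in all these inequalities, so their sum gives
\[
(1-\sigma)\sum_{i=1}^r a_i\le2\mu_u+3\sum_{i=1}^r\mu_{v_i}.
\]
Every player follows at most one other player.
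Summing over $u$ therefore yields
\[
(1-\sigma)X(S)\le5\sum_{v\in S}\mu_v\le10\gamma(S).
\]
Finally, $1-\sigma=(\rho_k-\rho)/\rho_k\ge(\rho_k-\rho)/2$.
\end{proof}

\subsection{The exact threshold and the limits of recognition}\label{sub:char}

The two preceding subsections combine into our main theorem.

\begin{theorem}\label{thm:main}
Let $k\ge4$ and $\rho_k=2-1/\lfloor k/2\rfloor$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\rho\ge\rho_k$, then $F_k(\rho)=\infty$, even if the supremum is restricted to simple assignment games.
\item If $1\le\rho<\rho_k$, then
\[
1+\frac1{10}\cdot\frac{\rho-1}{\rho_k-\rho}\ \le\ F_k(\rho)\ \le\ 1+50\cdot\frac{\rho-1}{\rho_k-\rho}.
\]
\item If $k\in\{4,5\}$, $1\le\rho<3/2$ and $A=(2-\rho)/(3-2\rho)$, then
\[
A\ \le\ F_k(\rho)\ \le\ \min\big\{4A-3,\ (\sqrt A+\sqrt2)^2\big\}.
\]
In particular, $(6-4\rho)F_k(\rho)\to1$ as $\rho$ increases to $3/2$.
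\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Lemma \ref{lem:inf}.
Part (iii) follows from Lemmas \ref{lem:low5} and \ref{lem:up4}, since $F_5\le F_4$.
For (ii), put $\eps=\rho-1$ and $\delta=\rho_k-\rho$, so that $0<\delta<1$.

We first prove the upper bound.
If $\eps\le2/5$, then Lemma \ref{lem:up4} gives
\[
F_k(\rho)\le F_4(\rho)\le1+\frac{4\eps}{1-2\eps}\le1+\frac{20\eps}{\delta}.
\]
If $\eps>2/5$, then Lemma \ref{lem:upk} gives $F_k(\rho)\le20/\delta\le50\eps/\delta$.

The lower bound is trivial for $\eps=0$, so let $\eps>0$.
For $k\in\{4,5\}$ it follows from $A=1+\eps/(2\delta)$.
Let $k\ge6$.
If $\delta\ge1/10$, then the graph $D_K$ of Lemma \ref{lem:hub} gives $F_k(\rho)\ge1+\eps\ge1+\eps/(10\delta)$.
If $\delta<1/10$, then $\rho>5/3-1/10>14/9$, and hence $\rho-3/2\ge\eps/10$.
Lemma \ref{lem:low6} now gives $F_k(\rho)\ge1+(\rho-3/2)/\delta\ge1+\eps/(10\delta)$.
\end{proof}

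At $\rho=1$, the theorem recovers $F_4(1)=1$.
When the size of the subgames may be chosen freely, there are three regimes.

\begin{corollary}\label{cor:regimes}
Let $\rho\ge1$.
There is a $k\ge4$ with $F_k(\rho)=\rho$ if and only if $\rho=1$.
There is a $k\ge4$ with $F_k(\rho)<\infty$ if and only if $\rho<2$.
\end{corollary}
\begin{proof}
Given $\rho>1$ and $k$, take a sufficiently large $K\ge k$ in Lemma \ref{lem:hub}.
Then $\alpha_k(D_{K+1})\le\rho<\alpha(D_{K+1})$, so $F_k(\rho)>\rho$.
The remaining statements follow from Theorem \ref{thm:main}, since $\rho_k<2$ and $\rho_k\to2$.
\end{proof}

So for no $\rho>1$ can the games with factor at most $\rho$ be described by forbidden subgames of bounded size.
Unless $\mathrm{P}=\mathrm{NP}$, the efficient test of \cite{XF21} does not extend either.

\begin{theorem}\label{thm:hard}
For every fixed rational $\rho>1$, it is coNP-complete to decide whether a graph $G$ with rational weights, given in binary, satisfies $\alpha(G)\le\rho$.
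\end{theorem}
\begin{proof}
A split is described by $|E|$ real variables.
The $\rho$-splits are defined by nonnegativity of the shares and by the linear inequalities $\sum_{v\in S}p(v,\pi(v))\le\rho\gamma(S)$, one for each coalition $S$ and each map $\pi:S\to S$ without fixed points.
If this system is infeasible, then by Helly's theorem it has an infeasible subsystem of at most $|E|+1$ inequalities.
Such a subsystem can be verified in polynomial time by weighted matching \cite{Edm65} and linear programming.
Hence the problem is in coNP.

For hardness, recall that it is coNP-hard to decide whether all independent sets of a graph $J$ have size at most a given $K$ \cite{Kar72}.
By adding a constant number of isolated vertices and increasing $K$ by the same number, we may assume that $K$ is large enough for Lemma \ref{lem:hub}.
Let $t=|V(J)|$, and identify $V(J)$ with the clients of $D_t$.
Let $n$ be the number of vertices of $D_t$, and put $R=2+\lceil n/(\rho-1)\rceil$.
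Form $G$ from $D_t$ by adding the edges of $J$ with the distinct weights $R,R^2,\dots,R^{|E(J)|}$.
This takes polynomial time.

If $J$ has an independent set of size $K+1$, then $D_{K+1}$ is an induced subgraph of $G$.
So $\alpha(G)>\rho$ by Lemma \ref{lem:hub}.

Otherwise, extend the standard split by dividing each added edge equally, and consider a coalition $S$.
If $G[S]$ has no added edge, then $S$ has at most $K$ clients, and $X(S)\le\rho\gamma(S)$ by Lemma \ref{lem:hub}.
If it has one, let $W$ be the largest weight in $G[S]$.
All other edges of $G[S]$ weigh at most $W/R\le W/2$.
The two ends of the heaviest edge receive $W/2$ each, and every other player receives at most $W/R$.
Thus $X(S)\le(1+n/R)W\le\rho\gamma(S)$.
Hence $\alpha(G)\le\rho$.
\end{proof}

\section{Discussion}\label{sec:dis}

We have shown that the four-player criterion behind the characterization of Xiao and Fang is stable under approximation for all local factors below $3/2$, and that it gives no bound at $3/2$.
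Subgames with at most $k$ players move this threshold to exactly $2-1/\lfloor k/2\rfloor$.

We have not determined $F_k(\rho)$ exactly for $1<\rho<\rho_k$, and the constants in Theorem \ref{thm:main}(ii) are not optimized.
Two further questions concern assignment games.
The thresholds and Theorem \ref{thm:main}(iii) hold unchanged for them, but Lemma \ref{lem:low6} uses complete graphs.
For large $k$, the worst factor of assignment games may therefore grow more slowly near the threshold.
Also, the reduction in Theorem \ref{thm:hard} uses triangles and exponentially large weights, so it does not settle the complexity of recognition for bipartite graphs or for polynomially bounded weights.

\end{document}
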